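\documentclass[a4paper]{amsart}

\usepackage{hyperref}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[american]{babel}
\usepackage[]{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\tr}{tr}

\title[H\"older Stability for a Suitably Loaded Obstacle Problem]{H\"older Stability of the Calder\'on Problem for a Suitably Loaded Obstacle Problem with Regular Coefficients}
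\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  In this work, we study the identification of a matrix valued coefficient in an obstacle
  problem from boundary experiments, on a smooth bounded domain of dimension $d\ge2$.
  Without the obstacle this is Calder\'on's problem, which is exponentially unstable.
  We show that a flat obstacle removes this instability if the load is chosen suitably.

  For every class of uniformly elliptic symmetric coefficients bounded in $C^s$, with
  non-integer $s>d/2+4$, we construct one load and a finite dimensional space of Dirichlet
  data with the following property. The heights at which the states first touch the obstacle
  determine the coefficient, up to a change of variables, with H\"older exponent $s/(s+2)$ in
  $L^p$, $2\le p<\infty$. This exponent is optimal. With a smaller exponent, it suffices to
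  measure the total boundary flux. The load is a Carleman weight, which allows us to steer
  the first contact to any point of the domain.
\end{abstract}

\maketitle

\section{Introduction}
The obstacle problem describes a loaded membrane above a rigid support, see,
e.g.,~\cite{KS,Rodrigues}. If the material is unknown, the coefficient in this variational
inequality has to be inferred from measurements. This task has mostly been treated as an
optimal control problem, see~\cite{Hintermueller}. For matrix valued coefficients,
Hehl et al.~\cite{Hehl} and Simon and Wollner~\cite{SW}, building on~\cite{DH}, obtain
minimizers and optimality conditions for a functional that tracks the state in the entire domain.
These works do not address which measurements determine the matrix, or how stably they do so.
At first sight the obstacle is a hindrance, since a single state does not determine the
coefficient on its contact set, see~\cite{HKS}.

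If only the boundary is accessible and there is no obstacle, the question is Calder\'on's
problem. Uniqueness up to a change of variables holds in the plane, see~\cite{APL}, and has
recently been obtained for smooth metrics in higher dimensions in the preprint~\cite{OpenAI}.
Stability, however, is poor. Even for smooth scalar coefficients it is only logarithmic,
see~\cite{Alessandrini}, and no H\"older estimate is possible, see~\cite{Mandache,KRS}.
Boundary measurements for variational inequalities have been considered in,
e.g.,~\cite{CLLOZ,dHLLOZ}, where the unknown is the obstacle.

The contribution of this work is to show that an obstacle can make the problem H\"older stable.
We fix a smooth domain, ellipticity bounds, and a bound for the coefficient in $C^s$ with
non-integer $s>d/2+4$. We then apply the single load
\[
  f(x)=-\exp\left(\tau e^{\kappa x_1}\right),
\]
with $\kappa$ and $\tau$ depending on these data only. An experiment consists in prescribing a
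polynomial of bounded degree and size as boundary value, and recording one number: the height
at which a flat obstacle first touches the state. We prove that an error $\delta$ in these
heights causes an error of at most $C\delta^{s/(s+2)}$ in the coefficient, measured in $L^p$,
$2\le p<\infty$, and up to an unavoidable change of variables. The exponent is optimal. It
expresses a loss of two derivatives, as in the reconstruction from states known in the
whole interior, see~\cite{BU}. A H\"older estimate in terms of the Dirichlet-to-Neumann map
follows. No change of variables is needed for scalar coefficients or, with a smaller exponent,
if $d+1$ loads are used. To the best of our knowledge, no H\"older estimate was known for
the coefficient of a second order obstacle problem in terms of boundary data. We make no such
claim for arbitrary loads or for the merely measurable coefficients of~\cite{SW}. Our Dirichlet
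data act on the whole boundary, and our constants are not explicit.

The proof starts from the observation that the contact heights are values of the support function of
the image of the domain under finitely many solutions. Embeddings by harmonic functions go back
to~\cite{GW} and were brought to Calder\'on's problem in~\cite{LLS}. The recovery of a matrix
from the Hessians of solutions is taken from~\cite{BU,LLS}. The main difficulty is that a
support function sees only the convex hull. Thus every point must occur as a nondegenerate
\emph{global} minimum of some state, and Runge approximation alone does not provide this,
since it gives no control away from the region of approximation. We use the growth of
a Carleman weight to dominate the uncontrolled part.

In Section~\ref{sec:problem}, we state the problem and define the measurements. In
Section~\ref{sec:contact}, we construct states with a prescribed point of first contact. In
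Section~\ref{sec:stability}, we prove the main result, Theorem~\ref{thm:main}, and its
consequences. Finally, Section~\ref{sec:optimal} shows that the exponent cannot be improved
and that the same load gives no H\"older estimate if the obstacle is removed.

\section{The Obstacle Problem with Boundary Measurements}\label{sec:problem}
We consider a bounded domain $\Omega\subset\R^d$, $d\ge2$, with $C^\infty$ boundary. Given
$0<q_{\min}<q_{\max}$, $M>0$, and a non-integer $s>\frac d2+4$, the set of admissible
coefficients is
\[
  Q^s=\left\{q\in C^s\big(\Ob;\R^{d\times d}_{\rm sym}\big)\,\Big|\,
  q_{\min}I\preccurlyeq q\preccurlyeq q_{\max}I,\ \|q\|_{C^s(\Ob)}\le M\right\},
\]
where $C^s$ denotes the H\"older space of order $s$. We write $L_qv=\nabla\cdot(q\nabla v)$
and call $h$ $q$-harmonic if $L_qh=0$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to
$L^2$, and matrices carry the Frobenius product $A:B$ and its norm. Unless stated otherwise,
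the constants $c,C>0$ and those hidden in $\lesssim$ and $O(\cdot)$ depend only on
$\Omega,s,M,q_{\min},q_{\max}$ and on parameters that have already been fixed. We use the
interior and boundary Schauder estimates of~\cite[Chapter~6]{GT} throughout.

Let a load $f\in C^\infty(\Ob)$ with $f<0$, an obstacle $\psi\in\R$, and boundary values
$g\in C^\infty(\partial\Omega)$ with $g\ge\psi$ be given. The obstacle problem is to find
\begin{equation}\label{eq:vi}\tag{VI}
  u\in K_g\quad\text{with}\quad (q\nabla u,\nabla(v-u))\ge(f,v-u)\quad\forall v\in K_g,
\end{equation}
where $K_g=\{v\in H^1(\Omega)\,|\,v=g\text{ on }\partial\Omega,\ v\ge\psi\}$. It has a unique
solution, and the Lewy--Stampacchia inequality, see~\cite[Chapter~5]{Rodrigues}, gives
\begin{equation}\label{eq:multiplier}
  -L_qu=f+\lambda,\qquad 0\le\lambda\le-f .
\end{equation}
For any $g\in C^\infty(\partial\Omega)$, we denote by $u_{q,g}$ the \emph{free state}, i.e.,
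the solution of $-L_qu_{q,g}=f$ with boundary values $g$.

\begin{definition}[Measurements]
  The \emph{contact height} and, for $g\ge\psi$, the \emph{contact force} are
  \[
    m_q(g)=\min_{\Ob}u_{q,g},\qquad
    F_q(g)=\int_\Omega\lambda\dd x
    =-\int_\Omega f\dd x-\int_{\partial\Omega}q\nabla u\cdot\mathbf n\dd S .
  \]
\end{definition}

The force is thus determined by the Dirichlet-to-Neumann map of~\eqref{eq:vi}. It vanishes if
and only if $\psi\le m_q(g)$. Since $m_q(g+t)=m_q(g)+t$ for $t\in\R$, the contact height can
be measured either by raising the obstacle or by lowering the boundary values until contact
occurs.

Let $Z_n$ be the space of restrictions to $\partial\Omega$ of polynomials of degree at most $n$.
We identify $Z_n$ with $\R^N$ by means of an $L^2(\partial\Omega)$-orthonormal basis
$g_1,\dots,g_N$. For $R>0$, the discrepancy of two coefficients is
\begin{equation}\label{eq:delta}
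  \delta_f(q_1,q_2)=\max\big\{|m_{q_1}(g)-m_{q_2}(g)|\,\big|\,g\in Z_n,\ |g|\le R\big\}.
\end{equation}

\begin{remark}
  For a diffeomorphism $\Phi$ of $\Ob$ that is the identity on $\partial\Omega$, we set
  \[
    \Phi_*q=\frac{D\Phi\,q\,D\Phi^T}{\det D\Phi}\circ\Phi^{-1},\qquad
    \Phi_*f=\frac{f}{\det D\Phi}\circ\Phi^{-1}.
  \]
  If $u$ is a state for $(q,f)$, then $u\circ\Phi^{-1}$ is a state for $(\Phi_*q,\Phi_*f)$.
  Hence $q$ and $\Phi_*q$ yield the same measurements whenever $\Phi_*f=f$. This holds for the
  flow of any compactly supported field $X$ with $\nabla\cdot(fX)=0$, so with one load a change
  of variables has to be allowed.
\end{remark}

The contact heights depend in a H\"older continuous way on the contact forces.

\begin{lemma}\label{lem:force}
  Let $f,\psi,n,R$ and $r>d/2$ be fixed. There is $R'>0$ such that, for all $q_1,q_2\in Q^s$,
  \[
    \delta_f(q_1,q_2)^r\lesssim\Delta_f(q_1,q_2)
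    :=\sup\big\{|F_{q_1}(g)-F_{q_2}(g)|\,\big|\,g\in Z_n,\ |g|\le R',\ g\ge\psi\big\}.
  \]
\end{lemma}
\begin{proof}
  Let $|g|\le R$ and, say, $m_{q_1}(g)<m_{q_2}(g)$. We set $g'=g+\psi-m_{q_2}(g)$, so that
  $|g'|\le R'$ for a uniform $R'$. The free state $u_{q_2,g'}$ has minimum $\psi$. Hence
  $g'\ge\psi$ and $F_{q_2}(g')=0$. Let $(u,\lambda)$ solve the obstacle problem for $q_1$ and
  $g'$. Evaluating $u-u_{q_1,g'}$ at a minimum point of $u_{q_1,g'}$, and
  using~\cite[Theorem~8.16]{GT} and~\eqref{eq:multiplier}, we get
  \[
    m_{q_2}(g)-m_{q_1}(g)\le\|u-u_{q_1,g'}\|_{L^\infty(\Omega)}
    \lesssim\|\lambda\|_{L^r(\Omega)}\lesssim F_{q_1}(g')^{1/r}.\qedhere
  \]
\end{proof}

\section{States with a Prescribed Point of Contact}\label{sec:contact}
In this section, we show that the following loads allow us to place the first contact at any point,
for every admissible coefficient.

\begin{assumption}\label{ass:load}
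  With $\phi(x)=e^{\kappa x_1}$, the load is $f=-be^{\tau\phi}$, where $b$ is one of the functions
  $1,e^{x_1},\dots,e^{x_d}$. We denote these loads by $f_0,f_1,\dots,f_d$. The parameters $\kappa$
  and $\tau$ will be fixed in Lemma~\ref{lem:carleman} and Proposition~\ref{prop:touch}.
\end{assumption}

The main theorem needs only one of these loads. We fix a closed axis-parallel cube $W$ containing $\Ob$ in its
interior, and an open ball $B\supset W$. By an extension and a cut-off near $\Ob$, every
$q\in Q^s$ is the restriction of an element of
\[
  \widehat Q=\big\{q\in C^s(\R^d;\R^{d\times d}_{\rm sym})\,\big|\,
  q\succcurlyeq\tfrac12q_{\min}I,\ \|q\|_{C^s(\R^d)}\le C\big\}.
\]
Each sequence in $\widehat Q$ has a subsequence converging in $C^2(\overline B)$ to an element
of $\widehat Q$. These coefficients have the unique continuation property, see~\cite{AKS}.
Hence the Runge theorem of Lax and Malgrange~\cite{Lax,Malgrange} applies: a $q$-harmonic
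function on a bounded convex open set $D$ is a limit in $C^2_{\rm loc}(D)$ of functions that are
$q$-harmonic on any given ball containing $\overline D$.

We write $y=(y_1,y')$ and $W_x=\{y\in W\,|\,y_1\le x_1\}$. The second order jet
$(h(x),\nabla h(x),D^2h(x))$ of a $q$-harmonic function lies in the hyperplane
\[
  \mathcal J_{q,x}=\big\{(a,\xi,A)\in\R\times\R^d\times\R^{d\times d}_{\rm sym}\,\big|\,
  q(x):A+(\nabla\cdot q)(x)\cdot\xi=0\big\}.
\]

\begin{lemma}\label{lem:harmonic}
  For all $q\in\widehat Q$ and $x\in\Ob$ the following holds.
  \begin{enumerate}
  \item[(a)] Every $\zeta\in\mathcal J_{q,x}$ is the jet at $x$ of a $q$-harmonic function $h$ on
    $B$ with $\|h\|_{C^3(W)}\lesssim|\zeta|$.
  \item[(b)] There is a $q$-harmonic function $h$ on $B$ with $\|h\|_{C^3(W)}\lesssim1$,
    $h(x)=0$, $\nabla h(x)=-e_1$, and
    \begin{equation}\label{eq:peak}
      h(y)\ge c\big(|y_1-x_1|+|y'-x'|^2\big)\qquad\forall y\in W_x .
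    \end{equation}
  \end{enumerate}
\end{lemma}
\begin{proof}
  We first fix $q$ and $x$, allow the constants to depend on them, and construct functions that are
  $q$-harmonic near $\overline B$.

  For (a), let $\Pi$ be the quadratic polynomial with jet $\zeta$ at $x$. The function $L_q\Pi$
  is Lipschitz and vanishes at $x$. By the scaled Schauder estimate, the $q$-harmonic function on
  $B_r(x)$ with boundary values $\Pi$ has jet $\zeta+O(r|\zeta|)$ at $x$. By Runge
  approximation, the attainable jets form a dense subspace of $\mathcal J_{q,x}$, and hence all of
  it. In particular, value and gradient at $x$ can be prescribed freely.

  For (b), we note that~\eqref{eq:peak} follows from
  \begin{equation}\label{eq:peak_open}
    h(x)=0,\quad\nabla h(x)=-e_1,\quad D^2_{y'}h(x)\succ0,\quad h>0\text{ on }W_x\setminus\{x\}.
  \end{equation}
  Indeed, Taylor's formula gives $h(y)\ge|y_1-x_1|(1-C|y-x|)+c|y'-x'|^2$ for $y\in W_x$ near
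  $x$, and compactness applies elsewhere. The same argument shows that~\eqref{eq:peak} persists,
  with a uniform constant, under perturbations that are small in $C^2(W_x)$ and retain the first
  two conditions in~\eqref{eq:peak_open}. If the perturbations are small in $C^2(W)$, the
  point $x$ may vary slightly as well.

  Let $D\subset\{y_1<x_1\}$ be a smooth bounded convex domain with $W_x\subset\overline D$.
  Its boundary is flat near $x$. The $q$-harmonic function on $D$ with boundary values
  $|y-x|^2$ is positive on $\overline D\setminus\{x\}$. By Hopf's lemma, a positive multiple of
  it satisfies~\eqref{eq:peak_open}. The solutions of the same Dirichlet problem on slightly dilated copies
  of $D$ are bounded in $C^3$ and converge to it uniformly, hence in $C^2(\overline D)$. We
  apply Runge approximation to these solutions and correct value and gradient at $x$ by (a). This
  gives a function that is $q$-harmonic near $\overline B$ and satisfies~\eqref{eq:peak_open}.

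  It remains to see that the constants are uniform. Otherwise they degenerate along a sequence
  $(q_j,x_j)$ converging to some $(q,x)$ in $C^2(\overline B)\times\Ob$. Take the functions constructed
  for a basis of $\mathcal J_{q,x}$ and for (b), and replace them by the $q_j$-harmonic functions
  with the same values on $\partial B$. These are bounded in $C^3(W)$ and converge in $C^2(W)$.
  The jets of the former at $x_j$ lie in $\mathcal J_{q_j,x_j}$ and converge to the chosen basis. So
  (a) holds uniformly for large $j$. After a correction of value and gradient at $x_j$,
  which tends to zero, so does (b). This is a contradiction.
\end{proof}

The function in (b) has no sign for $y_1>x_1$. To compensate for this, we need a solution of
$-L_qw=f$ whose size is comparable to that of the load at \emph{every} point. We note that
\begin{equation}\label{eq:conjugation}
  e^{-\tau\phi}L_q(e^{\tau\phi}v)=L_qv+\tau Tv+\tau^2\rho v,
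\end{equation}
where $X=q\nabla\phi$, $\rho=X\cdot\nabla\phi>0$, and the operator
$Tv=2X\cdot\nabla v+(\nabla\cdot X)v$ is antisymmetric. The next estimate is the classical
Carleman inequality, see~\cite[Chapter~VIII]{Hoermander}. We include the argument to exhibit
its uniformity in $q$.

\begin{lemma}\label{lem:carleman}
  There are $\kappa,\tau_0\ge1$ such that, for all $q\in\widehat Q$, $\tau\ge\tau_0$, and
  $v\in C_c^\infty(B)$,
  \[
    \tau^{3/2}\|v\|_{L^2(B)}\lesssim\|L_qv-\tau Tv+\tau^2\rho v\|_{L^2(B)} .
  \]
\end{lemma}
\begin{proof}
  Here $c,C$ are independent of $\kappa$, while $C_\kappa$ may depend on it. Integration by parts
  gives, with summation over repeated indices,
  \begin{align*}
    -(L_qv,Tv)&=\int_B2q_{ij}\,\partial_iv\,\partial_jX_k\,\partial_kv
    -X_k\,\partial_kq_{ij}\,\partial_iv\,\partial_jv+v\,q\nabla v\cdot\nabla(\nabla\cdot X)\dd x,\\
    -(\rho v,Tv)&=\int_B(X\cdot\nabla\rho)v^2\dd x .
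  \end{align*}
  We have $X=\kappa\phi\,qe_1$. The part of the first integrand in which $\partial_j$ falls on
  $\phi$ is $2\kappa^2\phi(q\nabla v\cdot e_1)^2\ge0$. Further,
  $X\cdot\nabla\rho\ge c\kappa^4\phi^3$ for large $\kappa$. With $S=L_q+\tau^2\rho$, we obtain
  \[
    \|Sv-\tau Tv\|^2\ge\|Sv\|^2+\int_B\big(c\tau^3\kappa^4\phi^3-C_\kappa\tau\big)v^2
    -C\tau\kappa\phi|\nabla v|^2\dd x .
  \]
  Integrating by parts in $(Sv,\phi v)$ and using Young's inequality yields
  \[
    C\tau\kappa\int_B\phi|\nabla v|^2\dd x\le\|Sv\|^2
    +\int_B\big(C'\tau^3\kappa^3\phi^3+C_\kappa\tau^2\big)v^2\dd x ,
  \]
  with $C'$ independent of $\kappa$. The claim follows by taking first $\kappa$ and then $\tau_0$ large.
\end{proof}

From now on $\kappa$ is fixed.

\begin{lemma}\label{lem:particular}
  For all sufficiently large $\tau$ and all $q\in\widehat Q$, the equation $-L_qw=f$ has a solution
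  on $B$ which on $W$ is of the form
  \[
    w=\tau^{-2}e^{\tau\phi+\ell}\qquad\text{with}\qquad\|\ell\|_{C^2(W)}\lesssim1,
  \]
  independent of $\tau$ and $q$.
\end{lemma}
\begin{proof}
  Let $J=\lceil(d+5)/2\rceil$, so that $s>J+1$. We define $a_{-1}=0$, $a_0=b/\rho$, and
  \[
    a_j=-\rho^{-1}(Ta_{j-1}+L_qa_{j-2}),\qquad1\le j<J .
  \]
  Then $a_j$ is bounded in $C^{s-j}(\overline B)$. The sum $a=\sum_{j=0}^{J-1}\tau^{-j}a_j$ satisfies
  \[
    (L_q+\tau T+\tau^2\rho)a=\tau^2b+\tau^{2-J}E,\qquad
    E=Ta_{J-1}+L_qa_{J-2}+\tau^{-1}L_qa_{J-1},
  \]
  and $E$ is bounded in $C^{s-J-1}(\overline B)$. The operator in Lemma~\ref{lem:carleman} is the
  formal adjoint of the one on the left. Hence the Hahn--Banach theorem provides $a^*\in L^2(B)$ with
  \[
    (L_q+\tau T+\tau^2\rho)a^*=-\tau^{2-J}E,\qquad\|a^*\|_{L^2(B)}\lesssim\tau^{1/2-J}.
  \]
  By interior regularity, $a^*$ is a classical solution. For $x\in W$, the function
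  $z\mapsto a^*(x+z/\tau)$ solves a uniformly elliptic equation on the unit ball. Its coefficients
  are bounded in a H\"older space, and its right hand side is $O(\tau^{-J})$ in that space. The
  $L^2$ norm of this function is $O(\tau^{(d+1)/2-J})=O(\tau^{-2})$. Interior estimates thus give
  \[
    |D^ka^*(x)|\lesssim\tau^{k-2},\qquad k=0,1,2 .
  \]
  Consequently, $a+a^*$ is bounded in $C^2(W)$, and $a+a^*=a_0+O(\tau^{-1})\ge c$ on $W$ for large
  $\tau$. By~\eqref{eq:conjugation}, we can take $w=\tau^{-2}e^{\tau\phi}(a+a^*)$.
\end{proof}

We now combine the two constructions.

\begin{proposition}\label{prop:touch}
  There is $\tau$ such that, for each load in Assumption~\ref{ass:load}, every $q\in Q^s$, and every
  $x\in\Ob$, there is a solution $v$ of $-L_qv=f$ with $\|v\|_{C^3(\Ob)}\lesssim1$ and
  \begin{equation}\label{eq:touch}
    v(x)=0,\qquad\nabla v(x)=0,\qquad v(y)\ge c|y-x|^2\quad\forall y\in\Ob .
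  \end{equation}
\end{proposition}
\begin{proof}
  Until $\tau$ is fixed, all constants are independent of it. We extend $q$ and take $w,\ell$ from
  Lemma~\ref{lem:particular} and $h$ from Lemma~\ref{lem:harmonic}(b). By
  Lemma~\ref{lem:harmonic}(a), there is a $q$-harmonic $h^*$, bounded in $C^3(W)$, with
  $h^*(x)=0$ and $\nabla h^*(x)=\nabla\ell(x)$. We set $\mu=\tau\,\partial_1\phi(x)\ge c\tau$ and
  \[
    \widehat v=\frac1\mu\Big(\frac{w}{w(x)}-1-h^*\Big)+h .
  \]
  Then $\widehat v(x)=0$ and $\nabla\widehat v(x)=0$. For $y\in W$, we write $z=y-x$, $t=z_1$, and
  \[
    \frac{w(y)}{w(x)}=e^\Theta,\qquad\Theta=\tau(\phi(y)-\phi(x))+\ell(y)-\ell(x).
  \]
  Convexity of $\phi$ gives $\tau(\phi(y)-\phi(x))\ge\mu t$, and Taylor's formula gives
  $\ell(y)-\ell(x)-h^*(y)\ge-C|z|^2$. Further,~\eqref{eq:peak} at the point $(x_1,y')$ and the bound
  $|\partial_1h+1|\le C|z|$ on the segment from there to $y$ yield
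  \[
    h(y)+t\ge c|z'|^2-C|t||z|\ge c_0|z|^2-C_0t^2
  \]
  with constants $c_0,C_0>0$. Together, these estimates show
  \begin{equation}\label{eq:lower}
    \widehat v(y)\ge\frac{e^\Theta-1-\Theta}{\mu}-C_0t^2+\Big(c_0-\frac C\mu\Big)|z|^2 .
  \end{equation}

  Let $c_1=\min_W\partial_1\phi/\max_W\partial_1\phi$ and $t_0=c_1^2/(4C_0)$. We first consider
  $t\ge-t_0$. Then $\Theta_-=\max(-\Theta,0)\le\mu t_0+C$, so $2+\Theta_-\le2\mu t_0$ for large
  $\tau$. Moreover, $\Theta^2\ge\frac12c_1^2\mu^2t^2-C|z|^2$. The elementary inequality
  $e^\Theta-1-\Theta\ge\Theta^2/(2+\Theta_-)$ now gives
  \[
    \frac{e^\Theta-1-\Theta}{\mu}\ge\frac{\Theta^2}{2\mu^2t_0}\ge C_0t^2-\frac C\mu|z|^2 .
  \]
  By~\eqref{eq:lower}, we get $\widehat v(y)\ge\frac12c_0|z|^2$ for large $\tau$.

  If $t<-t_0$, then $w>0$ and~\eqref{eq:peak} give $\widehat v(y)\ge ct_0-C/\mu$. For large $\tau$,
  this is again bounded from below by a positive multiple of $|z|^2$, because $W$ is bounded.

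  We fix such a $\tau$ and set $v=\mu w(x)\widehat v$. It differs from $w$ by a $q$-harmonic
  function, and the $C^3$ bound follows from interior estimates.
\end{proof}

From now on $\tau$ is fixed as well. Finally, we reduce the boundary data to a finite dimensional
space that does not depend on the coefficient. Let $H_q\colon\Ob\to\R^N$ have the $q$-harmonic
extensions of $g_1,\dots,g_N$ as components, and set
\[
  U_q=(u_{q,0},H_q)\colon\Ob\to\R^{1+N},\qquad\text{so that}\qquad u_{q,g}=(1,g)\cdot U_q .
\]

\begin{corollary}\label{cor:finite}
  There are $n$ and $R$ such that, for each load in Assumption~\ref{ass:load}, all $q\in Q^s$, and all
  $x\in\Ob$, we have $\|U_q\|_{C^{s+1}(\Ob)}\lesssim1$ and the following properties.
  \begin{enumerate}
  \item[(a)] Every $\zeta\in\mathcal J_{q,x}$ is the jet at $x$ of $g\cdot H_q$ for some $g\in Z_n$ with
    $|g|\lesssim|\zeta|$.
  \item[(b)] It holds $|H_q(y)-H_q(x)|\ge c|y-x|$ for all $y\in\Ob$.
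  \item[(c)] There is $g_x\in Z_n$ with $|g_x|\le R-1$ such that $v=u_{q,g_x}$
    satisfies~\eqref{eq:touch}.
  \end{enumerate}
\end{corollary}
\begin{proof}
  A bounded subset of $C^3(\Ob)$ is approximated uniformly in $C^{5/2}(\Ob)$ by polynomials of
  degree at most $n$, as $n\to\infty$. By Schauder estimates, each solution from
  Lemma~\ref{lem:harmonic} (with $|\zeta|=1$) and Proposition~\ref{prop:touch} is therefore within
  distance $\eta_n$ in $C^2(\Ob)$ of a solution of the same equation with bounded boundary values
  in $Z_n$. Here $\eta_n\to0$, independent of $q$ and $x$.

  Applied to an orthonormal basis of $\mathcal J_{q,x}$, this gives an almost orthonormal basis of the
  same space. Hence (a) holds for some $n=n_0$, and so for all larger $n$. By (a) and Taylor's formula,
  (b) holds for $|y-x|\le r_0$, with $r_0>0$ depending only on $n_0$. If $|y-x|\ge r_0$, we may assume
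  $y_1\le x_1$. Then~\eqref{eq:peak} gives a uniform positive lower bound for $h(y)-h(x)$, which survives the
  approximation for large $n$. This proves (b).

  For (c), we approximate the function $v$ of Proposition~\ref{prop:touch} and restore its value and
  gradient at $x$ by an element of $Z_{n_0}$. The result differs from $v$ by $O(\eta_n|y-x|^2)$, so
  it satisfies~\eqref{eq:touch} for large $n$. Once $n$ is fixed, the bound on $U_q$ is a Schauder estimate.
\end{proof}

\section{Stability Estimates}\label{sec:stability}
We fix $n$ and $R$ as in Corollary~\ref{cor:finite}, a load $f$ as in Assumption~\ref{ass:load}, and
$q_1,q_2\in Q^s$. In subscripts, we write $i$ in place of $q_i$. Let $\delta$ be any
number with
\[
  \delta_f(q_1,q_2)\le\delta,\qquad0<\delta\le1,\qquad\text{and set}\qquad\eps=\delta^{s/(s+2)} .
\]
First, we show that the images of $U_1$ and $U_2$, and not only their convex hulls, are at distance
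$O(\delta)$. The linear rate is needed for the optimal exponent.

\begin{lemma}\label{lem:hausdorff}
  For every $x\in\Ob$ there is $y\in\Ob$ with $|U_2(y)-U_1(x)|\lesssim\delta$.
\end{lemma}
\begin{proof}
  For $|g|\le R$ we have $\min_{\Ob}u_{2,g}\le m_1(g)+\delta\le u_{1,g}(x)+\delta$. By the minimax
  theorem, see~\cite{Sion}, there is a probability measure $\nu$ on $\Ob$ such that
  \begin{equation}\label{eq:minimax}
    \int u_{2,g}\dd\nu-u_{1,g}(x)\le\delta\qquad\text{for all }|g|\le R .
  \end{equation}
  Let $g_x$ be given by Corollary~\ref{cor:finite}(c) for $q_1$. The left hand side
  of~\eqref{eq:minimax} is affine in $g$, and at $g_x$ it is at least
  $m_2(g_x)-m_1(g_x)\ge-\delta$. Since $|g_x|\le R-1$, its slope is at most $2\delta$, and its value
  at $0$ is $O(\delta)$. This means
  \begin{equation}\label{eq:barycenter}
    \int U_2\dd\nu=U_1(x)+O(\delta).
  \end{equation}
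  Exchanging the coefficients, we find for each $y\in\Ob$ a probability measure $\nu_y$ with
  $\int U_1\dd\nu_y=U_2(y)+O(\delta)$. By~\eqref{eq:touch}, we have
  $u_{1,g_x}\ge c|H_1-H_1(x)|^2$. So Jensen's inequality gives
  \[
    u_{2,g_x}(y)\ge\int u_{1,g_x}\dd\nu_y-C\delta
    \ge c\Big|\int H_1\dd\nu_y-H_1(x)\Big|^2-C\delta
    \ge\frac c2|H_2(y)-H_1(x)|^2-C\delta .
  \]
  We integrate with respect to $\nu$ and use~\eqref{eq:minimax} to obtain
  $\int|H_2-H_1(x)|^2\dd\nu\lesssim\delta$. By Corollary~\ref{cor:finite}(b), the mean
  $\bar y=\int y\dd\nu$ then satisfies
  \[
    \int|y-\bar y|^2\dd\nu(y)=\frac12\iint|y-z|^2\dd\nu(y)\dd\nu(z)\lesssim\delta .
  \]
  Consequently, $\int G\dd\nu=G(\bar y)+O(\delta)$ for every $G$ that is bounded in $C^2(W)$. We apply
  this to a smooth $G$ with $G\le0$ on $\Ob$ and $G\ge c\dist(\cdot,\Omega)$ on $W\setminus\Omega$,
  and get $\dist(\bar y,\Omega)\lesssim\delta$. We then apply it to an extension of $U_2$.
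  By~\eqref{eq:barycenter}, a point of $\Ob$ nearest to $\bar y$ has the required property.
\end{proof}

Next, we turn this correspondence into a change of variables.

\begin{lemma}\label{lem:phi}
  There is $\delta_0>0$ such that, if $\delta\le\delta_0$, there is a diffeomorphism $\Phi$ of $\Ob$
  with $\Phi=\id$ on $\partial\Omega$, $\|\Phi\|_{C^s}+\|\Phi^{-1}\|_{C^s}\lesssim1$, and
  \begin{equation}\label{eq:phi}
    \|U_2\circ\Phi-U_1\|_{C(\Ob)}\lesssim\delta,\qquad
    \|H_2\circ\Phi-H_1\|_{C^1(\Ob)}\lesssim\eps .
  \end{equation}
  The map $\Phi$ is determined by $H_1$ and $H_2$ alone.
\end{lemma}
\begin{proof}
  We extend $H_2$ boundedly in $C^{s+1}$. By Corollary~\ref{cor:finite}(a), $DH_2$ is uniformly
  injective on $\Ob$. This property and Corollary~\ref{cor:finite}(b) persist, with smaller constants, on a
  closed neighborhood $\Omega'$ of $\Ob$ of uniform width. For $x\in\Ob$, let $\Phi(x)$ minimize
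  $|H_2(\cdot)-H_1(x)|^2$ over $\Omega'$. Every minimizer lies within distance $O(\delta)$ of the
  point $y$ from Lemma~\ref{lem:hausdorff}. For small $\delta$, the minimized function is uniformly convex on
  that ball. Hence $\Phi(x)$ is unique, and the implicit function theorem applied to
  \[
    DH_2(\Phi(x))^T\big(H_2(\Phi(x))-H_1(x)\big)=0
  \]
  bounds $\Phi$ in $C^s(\Ob)$. Since $H_1=H_2$ on $\partial\Omega$, we have $\Phi=\id$ there.

  The function $H_2\circ\Phi-H_1$ is $O(\delta)$ and bounded in $C^s$. By interpolation, its $C^1$ norm
  is $O(\delta^{1-1/s})$, and $\delta^{1-1/s}\le\eps$ because $s\ge2$. For small $\delta$, it follows that
  \[
    |\Phi(x)-\Phi(z)|\gtrsim|H_2(\Phi(x))-H_2(\Phi(z))|\ge(c-C\eps)|x-z|\gtrsim|x-z| .
  \]
  Thus $\Phi$ is injective and its Jacobian is bounded away from zero, with constant sign. Its degree
  equals that of the identity, which is $1$ in $\Omega$ and $0$ outside of $\Ob$. Hence the Jacobian is
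  positive and $\Phi(\Ob)=\Ob$. Finally, $|\Phi(x)-y|\lesssim\delta$ gives the first estimate
  in~\eqref{eq:phi}.
\end{proof}

The map $U_q$ is only of class $C^{s+1}$. Its image, however, is smoother by one order, as we can
see in harmonic coordinates.

\begin{lemma}\label{lem:taylor}
  Let $q\in Q^s$, $x_0\in\Ob$, and let $P\in\R^{d\times N}$ satisfy
  $|P|+|(P\,DH_q(x_0))^{-1}|\lesssim1$. Then there is a polynomial $\Pi\colon\R^d\to\R^{1+N}$ of degree
  less than $s+2$, with uniformly bounded coefficients, such that
  \[
    |U_q(x)-\Pi(PH_q(x))|\lesssim|x-x_0|^{s+2}\qquad\forall x\in\Ob .
  \]
\end{lemma}
\begin{proof}
  The map $Y=PH_q$ is a $C^{s+1}$ diffeomorphism of $\Ob\cap B_r(x_0)$ onto its image, with uniform $r$
  and uniform bounds. Since $L_qY=0$, the function $V=U_q\circ Y^{-1}$ solves the equation
  \[
    \big((DY\,q\,DY^T)\circ Y^{-1}\big):D^2V=(-f\circ Y^{-1},0,\dots,0),
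  \]
  which has no first order term. Its coefficients and right hand side are bounded in $C^s$.
  On $\partial\Omega$, both $Y$ and $U_q$ are restrictions of polynomials of bounded degree and size.
  Thus $Y(\partial\Omega\cap B_r(x_0))$, if not empty, is a smooth hypersurface on which $V$ has smooth
  values, with uniform bounds. Schauder estimates bound $V$ in $C^{s+2}$ on the image of $\Ob\cap B_{r/2}(x_0)$.
  We take for $\Pi$ the Taylor polynomial of $V$ at $Y(x_0)$. For $|x-x_0|\ge r/2$, the estimate
  follows from boundedness.
\end{proof}

We can now prove the main result of this work.

\begin{theorem}\label{thm:main}
  Let $\Omega\subset\R^d$, $d\ge2$, be a smooth bounded domain, and let $s>\frac d2+4$ not be an integer.
  There are $\kappa,\tau,n,R$, depending only on $\Omega,s,M,q_{\min},q_{\max}$, such that the following
  holds for the load $f=-\exp(\tau e^{\kappa x_1})$, and likewise for the other loads in
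  Assumption~\ref{ass:load}. For all $q_1,q_2\in Q^s$ there is a diffeomorphism $\Phi$ of $\Ob$, with
  $\Phi=\id$ on $\partial\Omega$ and $\|\Phi\|_{C^s}+\|\Phi^{-1}\|_{C^s}\lesssim1$, such that
  \begin{equation}\label{eq:main}
    \|\Phi_*q_1-q_2\|_{L^p(\Omega)}+\|\Phi_*f-f\|_{L^p(\Omega)}
    \le C_p\,\delta_f(q_1,q_2)^{\frac{s}{s+2}}
  \end{equation}
  for all $2\le p<\infty$. The constant $C_p$ is independent of $q_1$ and $q_2$.
\end{theorem}
\begin{proof}
  We may decrease $\delta_0$ in the course of the proof. If $\delta_f(q_1,q_2)\ge\delta_0$, then
  $\Phi=\id$ suffices. Otherwise, let $\delta\in(\delta_f(q_1,q_2),\delta_0]$. We take $\Phi$ from
  Lemma~\ref{lem:phi}, noting that it does not depend on $\delta$, and set
  \[
    \widetilde q=(\Phi^{-1})_*q_2,\qquad\widetilde f=(\Phi^{-1})_*f,\qquad
    \widetilde U=U_2\circ\Phi,\qquad\widetilde H=H_2\circ\Phi .
  \]
  Then $L_{\widetilde q}\widetilde U=(-\widetilde f,0,\dots,0)$. We first show that
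  $\vartheta=(\widetilde q:q_1)/|q_1|^2$ satisfies
  \begin{equation}\label{eq:conformal}
    \widetilde q=\vartheta q_1+O(\eps),\qquad\widetilde f=\vartheta f+O(\eps)
    \qquad\text{uniformly in }\Omega .
  \end{equation}

  Let $x_0\in\Omega$. By Corollary~\ref{cor:finite}(a), there is a bounded matrix $P$ such that $Y=PH_1$
  satisfies $DY(x_0)=I$. By~\eqref{eq:phi}, the map $\widetilde Y=P\widetilde H$ satisfies
  \begin{equation}\label{eq:charts}
    \widetilde Y=Y+O(\delta),\qquad D\widetilde Y(x_0)=I+O(\eps).
  \end{equation}
  Hence Lemma~\ref{lem:taylor} applies, with the same $P$, to $q_1$ at $x_0$ and to $q_2$ at $\Phi(x_0)$.
  It provides polynomials $\Pi_1,\Pi_2$ with
  \begin{equation}\label{eq:expansions}
    |U_1(x)-\Pi_1(Y(x))|+|\widetilde U(x)-\Pi_2(\widetilde Y(x))|\lesssim|x-x_0|^{s+2}.
  \end{equation}
  Let $r=\delta^{1/(s+2)}$ and $y_0=Y(x_0)$. By~\eqref{eq:phi}, \eqref{eq:charts},
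  and~\eqref{eq:expansions}, we have $|\Pi_1-\Pi_2|\lesssim\delta$ on $Y(\Omega\cap B_r(x_0))$. For small
  $\delta$, this set lies in $B_{Cr}(y_0)$ and contains a ball of radius $cr$. Equivalence of norms on
  polynomials of bounded degree gives, after scaling,
  \begin{equation}\label{eq:hessians}
    |D^2\Pi_1(y_0)-D^2\Pi_2(y_0)|\lesssim\delta r^{-2}=\eps .
  \end{equation}

  Both differences in~\eqref{eq:expansions} have vanishing second order jets at $x_0$. We apply $L_{q_1}$ and
  $L_{\widetilde q}$, respectively, and use $L_{q_1}Y=0=L_{\widetilde q}\widetilde Y$. This yields, componentwise,
  \begin{align*}
    q_1(x_0):D^2\Pi_1(y_0)&=(-f(x_0),0,\dots,0),\\
    (D\widetilde Y\,\widetilde q\,D\widetilde Y^T)(x_0):D^2\Pi_2(\widetilde Y(x_0))
    &=(-\widetilde f(x_0),0,\dots,0).
  \end{align*}
  By~\eqref{eq:charts} and~\eqref{eq:hessians}, the second identity implies
  \begin{equation}\label{eq:tested}
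    \widetilde q(x_0):D^2\Pi_1(y_0)=(-\widetilde f(x_0),0,\dots,0)+O(\eps).
  \end{equation}
  Let $A$ be symmetric with $|A|=1$ and $q_1(x_0):A=0$. By Corollary~\ref{cor:finite}(a), there is a bounded
  $g$ such that $g\cdot H_1$ has the jet $(0,0,A)$ at $x_0$. As $DY(x_0)=I$, the polynomial
  $(0,g)\cdot\Pi_1$ has the same jet at $y_0$. Multiplying~\eqref{eq:tested} by $(0,g)$, we get
  $\widetilde q(x_0):A=O(\eps)$. This proves the first part of~\eqref{eq:conformal}. Inserting it into the first
  component of~\eqref{eq:tested} proves the second.

  It remains to show that $\vartheta$ is close to one. Let $h_j$ and $\widetilde h_j$ be the components of $H_1$
  and $\widetilde H$. By~\eqref{eq:phi} and~\eqref{eq:conformal}, the fields
  $E_j=\vartheta q_1\nabla h_j-\widetilde q\nabla\widetilde h_j$ are $O(\eps)$. Since
  $L_{q_1}h_j=0=L_{\widetilde q}\widetilde h_j$, they satisfy
  \[
    q_1\nabla h_j\cdot\nabla\vartheta=\nabla\cdot E_j,\qquad j=1,\dots,N .
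  \]
  The matrix $DH_1\,q_1$ is uniformly injective, so it has a left inverse that is bounded in $C^1(\Ob)$.
  Therefore $\|\nabla\vartheta\|_{W^{-1,p}(\Omega)}\lesssim\eps$. With the mean value $\bar\vartheta$,
  the inequality of Ne\v cas, see, e.g.,~\cite{AG}, gives
  \[
    \|\vartheta-\bar\vartheta\|_{L^p(\Omega)}\le C_p\|\nabla\vartheta\|_{W^{-1,p}(\Omega)}\le C_p\eps .
  \]
  Since $\int_\Omega\widetilde f\dd x=\int_\Omega f\dd x\ne0$, integration of the second part
  of~\eqref{eq:conformal} shows $\bar\vartheta=1+O(\eps)$. We conclude that
  \[
    \|\widetilde q-q_1\|_{L^p(\Omega)}+\|\widetilde f-f\|_{L^p(\Omega)}\le C_p\eps .
  \]
  Applying $\Phi_*$ and letting $\delta$ decrease to $\delta_f(q_1,q_2)$ proves~\eqref{eq:main}.
\end{proof}

Together with Lemma~\ref{lem:force}, this gives an estimate in terms of a single scalar component of the
Dirichlet-to-Neumann map.

\begin{corollary}\label{cor:force}
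  In the setting of Theorem~\ref{thm:main}, let $\psi\in\R$, $r>d/2$, and $2\le p<\infty$ be fixed. Then
  \[
    \|\Phi_*q_1-q_2\|_{L^p(\Omega)}\lesssim\Delta_f(q_1,q_2)^{\frac{s}{r(s+2)}} .
  \]
\end{corollary}

Further, there are two situations in which the change of variables disappears.

\begin{corollary}\label{cor:nogauge}
  In the setting of Theorem~\ref{thm:main}, let $q_1,q_2\in Q^s$ and $2\le p<\infty$.
  \begin{enumerate}
  \item[(a)] If $q_i=\sigma_iI$ are scalar, then
    $\|\sigma_1-\sigma_2\|\lesssim\delta_f(q_1,q_2)^{\frac{s}{s+2}}$.
  \item[(b)] For general matrices, the $d+1$ loads of Assumption~\ref{ass:load} give
    \[
      \|q_1-q_2\|_{L^p(\Omega)}\le C_p\max_{0\le j\le d}\delta_{f_j}(q_1,q_2)^{\frac{s-1}{s+2}} .
    \]
  \end{enumerate}
\end{corollary}
\begin{proof}
  For (a), let $E=(\Phi_*q_1-q_2)\circ\Phi$, so that
  \begin{equation}\label{eq:almostconformal}
    \sigma_1\frac{D\Phi\,D\Phi^T}{\det D\Phi}=(\sigma_2\circ\Phi)I+E .
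  \end{equation}
  The singular values of $D\Phi$ are bounded from above and below, and by~\eqref{eq:almostconformal} they
  differ from each other by $O(|E|)$. The $C^2$ function $A\mapsto|A|^d-d^{d/2}\det A$ is nonnegative and vanishes on
  positive multiples of rotations. Hence it is $O(|E|^2)$ at $A=D\Phi$. Since $\Phi=\id$ on $\partial\Omega$, the
  mean values of $D\Phi$ and $\det D\Phi$ are $I$ and $1$. Convexity of $t\mapsto t^{d/2}$ thus gives
  \[
    \|D\Phi-I\|^2=\int_\Omega|D\Phi|^2-d\dd x\lesssim\int_\Omega|D\Phi|^d-d^{d/2}\det D\Phi\dd x
    \lesssim\|E\|^2 .
  \]
  By Poincar\'e's inequality, the Lipschitz bound on $\sigma_2$, and~\eqref{eq:almostconformal}, we get
  $\|\sigma_1-\sigma_2\|\lesssim\|E\|$. Now~\eqref{eq:main} proves (a).

  For (b), we may assume that the maximum is less than $\delta_0$, and let $\delta\le\delta_0$ be a strict upper bound
  for it. In the proof of Theorem~\ref{thm:main}, $\Phi$ and $\vartheta$ are then the same for all loads. We have
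  $f_j=e^{x_j}f_0$ and $\widetilde f_j=e^{\Phi_j}\widetilde f_0$, so~\eqref{eq:conformal} gives
  \[
    (e^{\Phi_j}-e^{x_j})\widetilde f_0=\widetilde f_j-e^{x_j}\widetilde f_0=O(\eps),\qquad j=1,\dots,d .
  \]
  Hence $\Phi-\id=O(\eps)$. By interpolation,
  $\|\Phi-\id\|_{C^1}\lesssim\eps^{1-1/s}=\delta^{(s-1)/(s+2)}$, and the claim follows from~\eqref{eq:main}.
\end{proof}

\begin{remark}
  The functions $m_q$ are uniformly Lipschitz on $Z_n$. It therefore suffices to measure them with accuracy
  $\delta$ at $O(\delta^{-N})$ points. By bisection, each such value takes $O(|\log\delta|)$ tests of whether contact
  occurs. Every coefficient in $Q^s$ that is consistent with these tests is accurate to order $\delta^{s/(s+2)}$ in
  the sense of~\eqref{eq:main}.
\end{remark}

\begin{remark}
  In Theorem~\ref{thm:main}, the form of the load enters only through Proposition~\ref{prop:touch}. For $f=-1$ and a
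  constant matrix $q_0$, the function $v(y)=|y-x|^2/(2\tr q_0)$ satisfies~\eqref{eq:touch}. If $q\in Q^s$ is close
  to $q_0$ in $C^2(\Ob)$, we solve $L_qv=1$ with the same boundary values and correct value and gradient at $x$ by
  Lemma~\ref{lem:harmonic}(a), which preserves~\eqref{eq:touch}. For such coefficients, the theorem thus also holds with the
  uniform load.
\end{remark}

\section{Optimality of the Estimates}\label{sec:optimal}
In this section, we assume $M>\|q_{\min}I\|_{C^s(\Ob)}$. Then there is a constant
$\sigma_0\in(q_{\min},q_{\max})$ such that $\sigma I\in Q^s$ for all $\sigma$ close to $\sigma_0$ in $C^s(\Ob)$.
The load $f$ is now any fixed smooth function, and we identify $\sigma$ with $\sigma I$. First, we consider the exponent.

\begin{proposition}\label{prop:sharp}
  Let $n$ and $R$ be fixed. For all large $\omega$ there is a scalar $\sigma_\omega\in Q^s$ with
  \[
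    \|\sigma_\omega-\sigma_0\|\ge c\,\omega^{-s},\qquad\delta_f(\sigma_\omega,\sigma_0)\lesssim\omega^{-s-2}.
  \]
  Consequently, the exponent $s/(s+2)$ cannot be increased in Theorem~\ref{thm:main} or in
  Corollary~\ref{cor:nogauge}(a).
\end{proposition}
\begin{proof}
  Let $0\ne\chi\in C_c^\infty(\Omega)$ be small, $\eta=\omega^{-s}\chi\cos(\omega x_1)$, and
  $\sigma_\omega=\sigma_0(1+\eta)$. Then $\sigma_\omega\in Q^s$, and the first estimate holds. For $|g|\le R$, let
  $u=u_{\sigma_0,g}$, which is smooth with uniform bounds. We set
  \begin{gather*}
    a_1=-\chi\partial_1u,\qquad a_2=\nabla\cdot(\chi\nabla u)+2\partial_1a_1,\\
    v=u+\omega^{-s-1}a_1\sin(\omega x_1)+\omega^{-s-2}a_2\cos(\omega x_1).
  \end{gather*}
  A direct calculation gives
  \begin{align*}
    \nabla\cdot((1+\eta)\nabla v)-\Delta u&=\omega^{-s-1}(\Delta a_1-2\partial_1a_2)\sin(\omega x_1)\\
    &\quad+\omega^{-s-2}\Delta a_2\cos(\omega x_1)+\nabla\cdot(\eta\nabla(v-u)).
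  \end{align*}
  Writing $\sin(\omega x_1)=-\omega^{-1}\partial_1\cos(\omega x_1)$ and using $2s\ge s+2$, we see that the right
  hand side has the form $\nabla\cdot E+E_0$ with $E,E_0=O(\omega^{-s-2})$. By~\cite[Theorem~8.16]{GT} and Taylor's formula,
  \[
    u_{\sigma_\omega,g}(x)=v(x)+O(\omega^{-s-2})
    =u\big(x-\omega^{-s-1}\chi(x)\sin(\omega x_1)e_1\big)+O(\omega^{-s-2}).
  \]
  For large $\omega$, the argument of $u$ is a diffeomorphism of $\Ob$. Hence the minima of $u_{\sigma_\omega,g}$
  and $u$ differ by $O(\omega^{-s-2})$. This excludes a larger exponent in Corollary~\ref{cor:nogauge}(a). By the
  proof of that corollary, it also excludes a larger exponent in~\eqref{eq:main}.
\end{proof}

Finally, we show that the gain in stability is due to the obstacle and not to the load alone. Let
$\Lambda_\sigma g=\sigma\nabla u_{\sigma,g}\cdot\mathbf n$ be the full, affine, Dirichlet-to-Neumann map of the
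loaded problem without obstacle. The following is a variant of the argument of Mandache~\cite{Mandache}.

\begin{proposition}
  For every integer $k\ge1$ there are scalar $\sigma_+,\sigma_-\in Q^s$ with $\|\sigma_+-\sigma_-\|\ge ck^{-C}$ and
  \[
    \|\Lambda_{\sigma_+}g-\Lambda_{\sigma_-}g\|_{H^{-1/2}(\partial\Omega)}
    \lesssim2^{-k}\big(1+\|g\|_{H^{1/2}(\partial\Omega)}\big)\qquad\forall g\in H^{1/2}(\partial\Omega).
  \]
\end{proposition}
\begin{proof}
  Let $B_0$ be a ball whose fourfold concentric dilation lies in $\Omega$, and let $\eta\in C_c^\infty(B_0)$ satisfy
  $\sigma_0+\eta\in Q^s$. For $v,h\in H^1(\Omega)$, we set $\beta_\eta(v,h)=(\eta\nabla(v+z),\nabla h)$, where
  $z\in H_0^1(\Omega)$ solves
  \[
    \nabla\cdot((\sigma_0+\eta)\nabla z)=-\nabla\cdot(\eta\nabla v).
  \]
  This bilinear form depends continuously on $\eta$, and
  $|\beta_\eta(v,h)|\lesssim\|\nabla v\|_{L^2(B_0)}\|\nabla h\|_{L^2(B_0)}$. For $v=u_{\sigma_0,g}$ we have
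  $v+z=u_{\sigma_0+\eta,g}$, and therefore
  \begin{equation}\label{eq:alessandrini}
    \langle\Lambda_{\sigma_0+\eta}g-\Lambda_{\sigma_0}g,h\rangle=\beta_\eta(u_{\sigma_0,g},h)
    \qquad\text{for harmonic }h\in H^1(\Omega).
  \end{equation}
  Let $V_k$ be spanned by $u_{\sigma_0,0}$ and the polynomials of degree at most $k$. We choose
  $(\dim V_k)^2+1\lesssim k^{2d}$ disjointly supported translates in $B_0$ of a bump function rescaled to width $ck^{-2}$.
  On their span, $\|\eta\|_{C^s}\lesssim k^C\|\eta\|$. So $\sigma_0+\eta\in Q^s$ on a sphere $\|\eta\|=ck^{-C}$ in this span.
  By the Borsuk--Ulam theorem, this sphere contains an $\eta$ with $\beta_\eta=\beta_{-\eta}$ on $V_k\times V_k$.
  We set $\sigma_\pm=\sigma_0\pm\eta$.

  Both $h$ and $u_{\sigma_0,g}-u_{\sigma_0,0}$ in~\eqref{eq:alessandrini} are harmonic. Their Taylor polynomials of degree $k$
  approximate them in $H^1(B_0)$ up to $O(2^{-k})$ times their norms in $H^1(\Omega)$. Subtracting
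  the identities~\eqref{eq:alessandrini} for $\eta$ and $-\eta$ now gives the claim.
\end{proof}

\end{document}
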